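# Sharp limits on Least-Squares astrometry at the diffraction limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Lobos et al. (2015) found that the least-squares position of a bright Gaussian image has $8/(3\sqrt3)$ times the Cramér-Rao variance. We determine how much of the corresponding gap can be removed when the image is diffraction limited. We allow every positive semidefinite weight matrix chosen before the data are seen. Performance is the long-exposure variance at the worst position in a field of half-width $L$, divided by the Cramér-Rao bound of an ideal detector. For a slit aperture, the best ratio depends on the dynamic range $\kappa$ allowed to the matrix. As $L\to\infty$, it tends to $2$ if $1\ll\kappa\ll L^2$, to $3/2$ if $\kappa\gg L^2$ and $\ln\kappa\ll L$, and to $1$ if $\ln\kappa\gg L$. Thus a well-conditioned fit over a wide field wastes at least half of the photons, and near-efficiency requires exponentially ill-conditioned weights. For a circular aperture, with $\kappa$ a large constant and a wide field, the best ratio along the major axis of the error ellipse lies between $2$ and $2.14$. We assume Poisson counts, known flux and background, and monochromatic optics without aberrations.

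## 1. Motivation

Stellar positions are commonly measured by least-squares (LS) fitting of a point spread function (PSF) to pixel counts. For Poisson counts LS is not maximum likelihood, and its cost can be judged against the Cramér-Rao (CR) bound (Lindegren 1978; Mendez et al. 2013; see the review by Espinosa et al. 2025).

Lobos et al. (2015) made this comparison for unweighted LS. Its nominal variance approaches the CR bound for faint sources. For a bright, finely sampled Gaussian image it exceeds the bound by the factor $8/(3\sqrt3)$ (their Proposition 3). A similar loss is known in microscopy (Mortensen et al. 2010).

Later work has examined variants of the fit. Espinosa et al. (2018, Remark 2) observed that diagonal weights reach the bound only when they are inversely proportional to the true mean counts, which depend on the unknown position. Ohsawa (2026) gives first-order variances for uniform weights and for weights evaluated at the true position. Vakili & Hogg (2016) tested centroiding after linear smoothing in the sky-limited regime. To our knowledge, no lower bound on the gap is available for the whole LS family, in which the data may be weighted, binned, filtered or projected on a basis before the fit.

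For a Gaussian PSF there is no such bound, because smoothing removes the bright-source gap (Remark 3). We show that diffraction creates a gap that filtering cannot remove. Our main result, Theorem 1, gives its exact wide-field value for a slit, with matching lower bounds and constructions. Theorem 2 treats the Airy pattern.

Several ingredients have precedents. Averaging over translations is the idea behind the Hunt-Stein theorem (Lehmann & Romano 2005), and we control its error with a localization identity of the kind used by Lieb & Yau (1988). Feng et al. (2024) optimize efficiency over a different cone of estimating functions, those arising from convex losses. One of our constructions uses superoscillations, whose exponential cost is well known (Berry 1994; Ferreira & Kempf 2006). A factor of two over the CR bound also arises for the classical Fourier phase estimate of a single fully modulated fringe (for this estimator see Walkup & Goodman 1973).

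Section 2 sets up the problem. Section 3 states and interprets the theorems, Section 4 evaluates them in examples, and Section 5 concludes. All proofs are in the appendices.

## 2. Introduction and preliminaries

### 2.1. A diffraction-limited image on a photon counting array

We work in dimension $d=1$ or $2$, with $\hat u(\xi)=\int u(x)e^{-2\pi i x\cdot\xi}dx$. Norms of functions are $L^2$ norms unless marked otherwise. A clear pupil $A$ produces the PSF
$$\phi=\psi^2,\qquad \hat\psi=|A|^{-1/2}\mathbf 1_A .$$
We consider two pupils.

* **The slit:** $d=1$ and $A=[-\frac12,\frac12]$. Then $\psi(x)=\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $\hat\phi(\xi)=(1-|\xi|)_+$. This is the line spread function of a rectangular telescope, in units of wavelength over aperture.
* **The disc:** $d=2$ and $A$ is the unit disc. Then $\phi$ is the Airy pattern.

The source position $t$ lies in the field $\Theta=[-L,L]^d$, where $L\ge1$. The detector is any finite set of cells $C_1,\dots,C_n$ of a grid of pitch $\Delta x$. It records independent Poisson counts $I_i$ with means
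$$\lambda_i(t)=Fg_i(t)+B_i,\qquad g_i(t)=\int_{C_i}\phi(x-t)\,dx .$$
The flux $F>0$ and the backgrounds $B_i\ge0$ are known. We write $G(t)$ for the $n\times d$ Jacobian of $g$.

### 2.2. The Cramér-Rao bound

The Fisher information is $F^2G^{\top}\operatorname{diag}(\lambda)^{-1}G$. Our benchmark is the classical photon-noise limit (Lindegren 1978, 2010),
$$\sigma_0^2=\frac1{F\mathcal I},\qquad \mathcal I=4\|\partial_1\psi\|^2 .$$
Here $\mathcal I=4\pi^2/3$ for the slit and $\mathcal I=4\pi^2$ for the disc.

By the *ideal limit* we mean that $\Delta x\to0$, the array exhausts $\mathbb R^d$, and $\max_iB_i/(F\Delta x^d)\to0$. This is the bright-source, small-pixel regime considered by Lobos et al.

**Proposition 1.** *The Fisher information is at most $\sigma_0^{-2}\,\mathrm{Id}$. It converges to this value in the ideal limit, uniformly on $\Theta$.*

### 2.3. The Least-Squares family

Let $M$ be a positive semidefinite $n\times n$ matrix. It may depend on everything except the counts and the true position. Define
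$$\tau_M(I)\in\arg\min_{\alpha\in\Theta}\ (I-\lambda(\alpha))^{\top}M\,(I-\lambda(\alpha)).$$
Any fixed linear processing of data and model, followed by LS, has this form. Put
$$D(t)=G^{\top}MG,\qquad N(t)=G^{\top}M\operatorname{diag}(g)MG .$$
We require $D_{\min}$, the least eigenvalue of $D(t)$ over $\Theta$, to be positive. The *nominal variance* $\sigma_M^2(t)$ is the largest eigenvalue of
$$F^{-2}D^{-1}G^{\top}M\operatorname{diag}(\lambda)MG\,D^{-1}.\tag{1}$$
For $d=1$ this is the nominal value of Lobos et al. when $M=\mathrm{Id}$, and that of Espinosa et al. (2018) when $M$ is diagonal.

Call $M$ *identifying* if $t\mapsto Mg(t)$ is injective on $\Theta$. The next statement, a standard fact of nonlinear regression (cf. Jennrich 1969), connects (1) with the actual error.

**Proposition 2.** *Fix the array, $M$, the ratios $B_i/F$, and $t$ in the interior of $\Theta$. Let $\mathrm{MSE}$ be the largest eigenvalue of $\mathbb E(\tau_M-t)(\tau_M-t)^{\top}$. Then $\liminf_{F\to\infty}\mathrm{MSE}/\sigma_M^2(t)\ge1$. If $M$ is identifying, the ratio tends to $1$.*

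(Both propositions are proved in Appendix A.)

The *dynamic range* of $M$ is
$$\kappa(M)=\frac{\Delta x^d\,\|M\|\,\|\partial_1\phi\|^2}{D_{\min}}\ \ge 1,$$
where $\|M\|$ is the operator norm. It compares the largest weight that $M$ gives to any pattern with the smallest weight that it gives to a displacement of the source. If $M$ is invertible, $\kappa(M)$ is at most $\kappa(\mathrm{Id})$ times the condition number of $M$. In the ideal limit $\kappa(\mathrm{Id})\to1$.

The quantity that we study is
$$\Gamma(L,\kappa)=\inf\ \max_{t\in\Theta}\ \frac{\sigma_M^2(t)}{\sigma_0^2}.$$
The infimum runs over all arrays, all backgrounds and all $M$ with $\kappa(M)\le\kappa$. Proposition 1 and the Cauchy-Schwarz inequality give $\Gamma\ge1$.

## 3. Achievability analysis for the Least-Squares family

### 3.1. The slit aperture

**Theorem 1.** *For the slit, the following hold for all $L\ge1$ and $\kappa\ge1$.*

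*(a) There is an absolute constant $C$ such that*
$$\Gamma(L,\kappa)\ge 2-C\sqrt\kappa/L .$$

*(b) For every integer $m\ge1$,*
$$\Gamma(L,\kappa)\ge\Big(1+\frac{L}{2L+6m}\Big)\big(1-5\kappa\,4^{-m}\big)_+^2 .$$

*(c) For every $\epsilon>0$ there is $C_\epsilon$, independent of $L$, such that*
$$\Gamma(L,C_\epsilon)\le2+\epsilon,\qquad \Gamma(L,C_\epsilon L^2)\le\tfrac32+\epsilon,\qquad \Gamma(L,e^{C_\epsilon L})\le1+\epsilon .$$
*These three bounds are met by identifying matrices.*

*Consequently, if $L\to\infty$ and $\kappa=\kappa(L)$, then*
$$\Gamma(L,\kappa)\longrightarrow\begin{cases}2,&\text{if }\kappa\to\infty\text{ and }\kappa/L^2\to0,\\[2pt] 3/2,&\text{if }\kappa/L^2\to\infty\text{ and }(\ln\kappa)/L\to0,\\[2pt] 1,&\text{if }(\ln\kappa)/L\to\infty .\end{cases}$$

(Parts (a), (b) and (c) are proved in Appendices B, C and D. For the middle limit, take $\ln\kappa\ll m\ll L$ in (b).)

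### 3.2. The circular aperture

**Theorem 2.** *For the disc, there are absolute constants $C$ and $\kappa_0$ such that, for all $L\ge1$ and $\kappa\ge1$,*
$$\Gamma(L,\kappa)\ge2.006-C\kappa/L,\qquad \Gamma(L,\kappa_0)\le2.14 .$$
*The upper bound is met by identifying matrices.*

(See Appendix E for the proof.)

### 3.3. Analysis and interpretation of the theorems

**Remark 1 (Origin of the factor two).** Consider the slit and put $a=-\phi'$. In the ideal limit, a shift-invariant fit with weighting operator $K$ correlates the residuals with translates of $f=Ka$. Its variance ratio is
$$R(f)=\mathcal I\,\frac{\|f\psi\|^2}{\langle f,a\rangle^2}.\tag{2}$$
Since $\langle f,a\rangle=-2\langle f\psi,\psi'\rangle$, only the part of $\widehat{f\psi}$ inside the pupil carries signal. The rest adds noise. For the optimal weighting, exactly half of the energy falls outside the pupil. This weighting is
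$$\hat K(\xi)=\frac{\mathbf 1\{\delta\le|\xi|\le1/2\}}{|\xi|(1-|\xi|)},\qquad\delta\to0 .\tag{3}$$
It discards the entire upper half of the transmitted band.

**Remark 2 (Role of the dynamic range).** Frequencies beyond the optical cutoff contain no signal, but their photon noise is correlated with the noise inside the band. A matrix that couples the two ranges can cancel part of that noise. Coupling across the cutoff costs $\kappa\asymp L^2$ and lowers the ratio to $3/2$. To use higher frequencies, a band-limited function of $t$ must imitate a faster oscillation throughout the field, and this costs an exponential factor.

**Remark 3 (The Gaussian PSF).** Smooth a Gaussian image of width $\sigma$, and its model, with a Gaussian of width $s$. Put $\gamma=\sigma^2/(\sigma^2+2s^2)$. Then $f\propto xe^{-\gamma x^2/2\sigma^2}$, and the ideal variance ratio is $(1+\gamma)^3/(1+2\gamma)^{3/2}$. This is $8/(3\sqrt3)$ at $s=0$ and tends to $1$ as $s\to\infty$. The effect is known for kernel minimum-distance estimators (Briol et al. 2019). The Gaussian model therefore conceals the obstruction in Theorems 1 and 2.

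**Remark 4 (Scope).** The lower bounds hold for every pixel size and background, relative to $\sigma_0^2$. They measure a gap to the detector's own CR bound only near the ideal limit. They are thus consistent with the efficiency of LS for faint sources. They do not apply to weights computed from the data.

## 4. Numerical evaluation of the bounds

The numbers in this section come from closed formulas for the slit.

Unweighted LS has $f=a$, and equation (8) of Appendix D gives $R=215/84\approx2.56$. The weighting (3) with $\delta=0.1$ gives $R\approx2.011$ with $\kappa\approx4.7$. A very mild filter therefore collects almost all of the gain available in the first regime.

Theorem 1(b) gives the following bounds for finite fields.

| $L$ | $\kappa$ | $m$ | $\Gamma(L,\kappa)$ is at least |
|---|---|---|---|
| $100$ | $10^{6}$ | 16 | 1.33 |
| $100$ | $10^{16}$ | 32 | 1.24 |
| $1000$ | $10^{6}$ | 17 | 1.47 |
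| $1000$ | $10^{16}$ | 33 | 1.45 |

At $L=1000$, even a dynamic range at the limit of double precision leaves an excess variance of 45% somewhere in the field.

## 5. Summary and Final Remarks

At the diffraction limit, the bright-source loss found by Lobos et al. extends over a wide field to every LS fit with fixed weights of subexponential dynamic range. For a slit, the optimal ratios are $2$, $3/2$ and $1$, with transitions at $\kappa\asymp L^2$ and $\ln\kappa\asymp L$. This gives a quantitative reason to prefer maximum likelihood or data-dependent weights for bright, diffraction-limited stars.

We have not determined the behavior inside the two transitions. For the disc, the exact constant and the behavior at large dynamic range remain open.

## Appendix A. Proofs of Propositions 1 and 2

Throughout the appendices, $u_t=u(\cdot-t)$ and $a=-\nabla\phi=-2\psi\nabla\psi\in L^1\cap L^2$. The operator $\Pi$ averages a function over each pixel and sets it to zero outside the array.

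**Proposition 1.** In a unit direction $e$, the information divided by $F$ is the integral over the array of
$$\frac{(\Pi(e\cdot a_t))^2}{\Pi\phi_t+b},\qquad b=\frac{B_i}{F\Delta x^d}\ \text{ on }C_i .$$
Cauchy-Schwarz on each pixel bounds this integral by $4\|e\cdot\nabla\psi\|^2=\mathcal I$. In the ideal limit, along any convergent sequence of pairs $(t,e)$, the integrand tends to $4(e\cdot\nabla\psi_t)^2$ almost everywhere. Fatou's lemma and compactness finish the proof. ∎

**Proposition 2.** Put $\varepsilon=(I-\lambda(t))/F$. Then $\sqrt F\varepsilon$ is asymptotically normal and has bounded fourth moments. Also $F\sigma_M^2(t)$ does not depend on $F$.

Along any sequence on which $F\cdot\mathrm{MSE}$ is bounded, $\tau_M-t=O_P(F^{-1/2})$. The minimizer is then interior with probability tending to one, and its first-order condition gives
$$D(t)(\tau_M-t)=G(t)^{\top}M\varepsilon+O_P(F^{-1}).$$
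So $\tau_M$ is asymptotically normal with covariance (1). Fatou's lemma gives the lower bound.

If $M$ is identifying, compactness and $D(t)\succ0$ give $|M^{1/2}(g(\alpha)-g(t))|\ge c|\alpha-t|$ on $\Theta$ for some $c>0$. Minimality gives $|M^{1/2}(g(\tau_M)-g(t))|\le2|M^{1/2}\varepsilon|$. Hence $F|\tau_M-t|^2$ is uniformly integrable, and the second moments converge. ∎

## Appendix B. Proof of Theorem 1(a)

Associate with $M$ the positive semidefinite operator
$$Qu=\sum_{i,j}M_{ij}\mathbf 1_{C_i}\int_{C_j}u$$
on $L^2(\mathbb R^d)$. Then $\|Q\|=\Delta x^d\|M\|$. With superscripts denoting components,
$$D_{jk}(t)=\langle a^j_t,Qa^k_t\rangle,\qquad N_{jk}(t)=\int(Qa_t^j)(Qa_t^k)\,\phi_t .\tag{4}$$
Let $V$ be the maximum over $\Theta$ of the largest eigenvalue of $D^{-1}ND^{-1}$. Since $B_i\ge0$, we have $\max_t\sigma_M^2/\sigma_0^2\ge\mathcal IV$. It suffices to bound $\mathcal IV$ from below.

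Suppose that $\zeta=(\zeta^1,\dots,\zeta^d)$ is real, with $\langle\zeta^j,\zeta^k\rangle=c\,\mathcal I\delta_{jk}$. Put $h=\psi\zeta\in L^1\cap L^2$. Then
$$\sum_j\langle Qa_t^j,h_t^j\rangle\le\sqrt{c\,\mathcal IV}\ \operatorname{tr}D(t),\qquad t\in\Theta .\tag{5}$$
Indeed, we may compute the left side in an eigenbasis of $D(t)$. There, Cauchy-Schwarz bounds the $j$th term by $\sqrt{c\,\mathcal IN_{jj}}$, and $N_{jj}\le VD_{jj}^2$.

**Lemma 1.** *Suppose also that $\hat a=\rho\hat h$, where $\rho$ is an even, compactly supported Lipschitz function with $0\le\rho\le1$. Then every $M$ with $\kappa(M)\le\kappa$ satisfies*
$$c\,\mathcal IV\ge1-C\kappa/L .$$
*If $d=1$ and $\rho'$ has bounded variation, then $c\,\mathcal IV\ge1-C\sqrt\kappa/L$. The constant $C$ depends only on $\psi$, $\zeta$ and $\rho$.*

*Proof.* Let $r$ be the inverse transform of $\rho$. It is real and even, and both $r$ and $|x|r$ lie in $L^2$. Fix a real smooth $q_1$ supported in $(-1,1)^d$ with $\|q_1\|=1$, and put $q(t)=L^{-d/2}q_1(t/L)$.

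Define the $(L^2)^d$-valued functions
$$X(t)=Q^{1/2}h_t,\qquad Y(t)=Q^{1/2}a_t .$$
Norms and inner products of such functions include integration over $t$. Put
$$S=\|qY\|^2=\int q^2\operatorname{tr}D\ge D_{\min}.$$
Then $\|Q\|\le C\kappa S$. Integrating (5) against $q^2$ gives
$$\langle qX,qY\rangle\le\sqrt{c\,\mathcal IV}\,S.\tag{6}$$

For scalar $u\in L^2$, set $Tu=Q^{1/2}(u*h)$. This equals $\int u(s)X(s)\,ds$ when $u$ is also integrable. Since $\hat h$ is bounded, $\|T\|^2\le C\kappa S$. Since $a=r*h$, we have $Y(t)=Tr_t$. Hence $Z=qY-r*(qX)$ satisfies $Z(t)=T\big((q(t)-q)r_t\big)$, and
$$\|Z\|^2\le\|T\|^2\,\|\nabla q\|^2\int|y|^2r(y)^2dy\le C\kappa S/L^2 .$$

Because $\rho\ge\rho^2$, Plancherel's theorem gives
$$\langle qX,r*(qX)\rangle\ge\|r*(qX)\|^2=\|qY-Z\|^2 .$$
Therefore
$$\langle qX,qY\rangle\ge S-2\sqrt S\,\|Z\|-|\langle qX,Z\rangle| .\tag{7}$$
As $\|qX\|^2\le C\kappa S$, the last term is at most $C\kappa S/L$. Comparing (6) with (7) proves the first claim.

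For the second claim, $\nu=-\rho''/(4\pi^2)$ is a finite signed measure, and $y^2r(y)=\int e^{2\pi i\xi y}d\nu(\xi)$. In particular $r\in L^1$. Symmetrizing in $(t,s)$ gives
$$\begin{aligned}\langle qX,Z\rangle&=\tfrac12\iint(q(t)-q(s))^2\,r(t-s)\,\langle X(t),X(s)\rangle\,dt\,ds\\&=\tfrac12\int d\nu(\xi)\iint k(t,s)\,e^{2\pi i\xi(t-s)}\langle X(t),X(s)\rangle\,dt\,ds,\end{aligned}$$
where $k(t,s)=\big((q(t)-q(s))/(t-s)\big)^2$. This kernel is smooth, and it vanishes when both variables lie outside $\Theta$. By scaling,
$$|k(y,s)|+L|\partial_1k(y,s)|\le\frac{CL^{-3}}{1+s^2/L^2}\qquad\text{for }|y|\le L .$$

On the region $t\in\Theta$, write
$$k(t,s)=\mathbf 1_\Theta(t)\,k(-L,s)+\int_{-L}^L\mathbf 1_{[y,L]}(t)\,\partial_1k(y,s)\,dy .$$
This is a superposition of products $u(t)v(s)$ for which $\|u\|\|v\|$ totals at most $CL^{1/2}L^{-5/2}$. For every $\xi$, each product contributes at most $\|T\|^2\|u\|\|v\|$ to the inner double integral. The region $s\in\Theta$, $t\notin\Theta$ is treated in the same way with the variables exchanged.

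Thus $|\langle qX,Z\rangle|\le C\kappa S/L^2$. Now (6) and (7) give the second claim when $\kappa\le L^2$. For $\kappa>L^2$ it is trivial once $C\ge1$. ∎

For the slit, $\hat a(\xi)=-2\pi i\,\xi(1-|\xi|)_+$. Choose
$$\hat\zeta(u)=-2\pi i\,\operatorname{sgn}(u)\,\big(\min(|u|,1-|u|)\big)_+ .$$
Then $\|\zeta\|^2=4\pi^2/6$, so $c=1/2$. Compute $\hat h=\hat\zeta*\mathbf 1_A$.

* For $0\le\xi\le\frac12$, we get $\hat h=-2\pi i\,\xi(1-\xi)=\hat a$.
* For $\xi=\frac12+y$ with $0\le y\le\frac12$, we get $\hat h=-2\pi i(\frac14-\frac12y^2)$, while $\hat a=-2\pi i(\frac14-y^2)$.

Hence $\hat a=\rho\hat h$, where $\rho$ is even and equals $1$ on $[0,\frac12]$, $(1-4y^2)/(1-2y^2)$ on $[\frac12,1]$, and $0$ beyond. This function is continuous and piecewise smooth, with values in $[0,1]$. The second claim of Lemma 1 gives $\mathcal IV\ge2-C\sqrt\kappa/L$. ∎

## Appendix C. Proof of Theorem 1(b)

Put $\epsilon=m/L$ and $\theta=1/(3+6\epsilon)$. Let $\operatorname{saw}(u)$ be the $1$-periodic function that equals $u$ on $(-\frac12,\frac12)$. Choose
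$$\hat\zeta(u)=-4\pi i\Big[u\mathbf 1_A(u)-\theta\operatorname{saw}(u)\,\mathbf 1\{|u|\le\tfrac32+\epsilon\}\Big].$$
The integral of $\operatorname{saw}^2$ over $|u|\le\frac32+\epsilon$ is at most $(3+6\epsilon)/12$. Therefore
$$c=\|\zeta\|^2/\mathcal I\le1-2\theta+\theta^2(3+6\epsilon)=1-\theta .$$
The first term of $\hat\zeta$ is the transform of $-2\psi'$, and the sawtooth integrates to zero over every unit interval. So $h=\psi\zeta$ satisfies $\hat h=\hat a$ on $[-1-\epsilon,1+\epsilon]$.

Let $p(t)=\operatorname{sinc}(t/L)^{2m}$, whose spectrum lies in $[-\epsilon,\epsilon]$. As a function of $t$, $p(t)\int_{C_j}a_t$ has spectrum in $[-1-\epsilon,1+\epsilon]$. The transform of $t\mapsto\int_{C_i}(h_t-a_t)$ vanishes on that interval. These two $L^2$ functions are therefore orthogonal. Summing against $M_{ij}$ gives
$$\int_{\mathbb R}pD=\int_{\mathbb R}p(t)\,\langle Qa_t,h_t\rangle\,dt .$$

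The left side is at least $S=\int_\Theta pD\ge D_{\min}\int_\Theta p$. On $\Theta$, we bound the right side by (5). Outside $\Theta$ we use $\|h\|^2\le\|\zeta\|^2\le\mathcal I=5\|a\|^2$, which gives
$$|\langle Qa_t,h_t\rangle|\le\sqrt5\,\kappa D_{\min}.$$
Finally, $\int_\Theta p\ge L(2/\pi)^{2m}$ and $\int_{\Theta^c}p\le2L\pi^{-2m}$. Dividing by $S$, we obtain
$$1\le\sqrt{(1-\theta)\mathcal IV}+2\sqrt5\,\kappa\,4^{-m}.$$
Since $2\sqrt5<5$ and $1/(1-\theta)=1+L/(2L+6m)$, the claim follows. ∎

## Appendix D. Proof of Theorem 1(c)

A *filter* is a Fourier multiplier $K$ whose symbol is bounded, even and nonnegative, and is positive on a subset of $\{\hat\phi>0\}$ of positive measure.

**Passing from operators to matrices.** In either dimension, it suffices to construct a bounded operator $Q\succeq K$, for some filter $K$, and to evaluate $D$, $N$ and $\kappa$ from (4) and $\|Q\|$. To see this, set
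$$M_{ij}=\Delta x^{-2d}\langle\mathbf 1_{C_i},Q\mathbf 1_{C_j}\rangle .$$
The operator associated with $M$ is $\Pi Q\Pi$. Its norm is at most $\|Q\|$, and in the ideal limit it converges to $Q$ uniformly on compact subsets of $L^2$. So $D$ and $N$ converge uniformly on $\Theta$, and the background part of $\sigma_M^2/\sigma_0^2$ tends to zero.

Next, consider the functions
$$u=\int_0^1e\cdot a_{s+y(t-s)}\,dy,\qquad s,t\in\Theta,\quad|e|=1 .$$
They form a compact set containing every $(\phi_t-\phi_s)/|t-s|$. Each $\hat u$ is $\hat\phi$ times a nonzero entire function, so $\langle u,Qu\rangle\ge\langle u,Ku\rangle>0$. Hence $M$ is eventually identifying.

We now specialize to the slit, with $R$ as in (2).

**Lemma 2.** *Let $f=Ka+\sum_{j=1}^Jc_j\sin(2\pi\xi_jx)$, where $K$ is a filter, $c_j\in\mathbb R$ and $\xi_j\ge1$. For every $\epsilon>0$ there is $C$, independent of $L$, such that $\Gamma(L,\kappa)\le R(f)+\epsilon$ for $\kappa=e^{CL}$. If every $\xi_j=1$, one may take $\kappa=CL^2$. If $J=0$, one may take $\kappa=C$.*

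*Proof.* If $J=0$, take $Q=K$. Otherwise fix $0<\theta\le1/8$, put $\delta=\theta/L$, and define $\chi$ by $\hat\chi=\delta^{-1}\mathbf 1_{[0,\delta]}$. Then
$$|\chi|\le1,\qquad\|\chi\|^2=1/\delta,\qquad|\chi(x)-1|\le\pi\delta|x| .$$

*Step 1: imitating an oscillation.* For each $j$ we find a complex function $v$ and a number $\Omega$ such that $\beta(t)=\int va_t$ satisfies
$$|\beta(t)-e^{2\pi i\xi_jt}|\le5\pi\theta\ \text{ on }\Theta,\qquad\|v\|_\infty\le\Omega,\qquad\|v\|^2\le\Omega^2/\delta .$$
Since $\hat\beta(\xi)=2\pi i\,\xi(1-|\xi|)_+\,\hat v(\xi)$, we may prescribe $\beta$ with spectrum in a compact subset of $(0,1)$ and solve for $v$.

If $\xi_j=1$, take $\beta(t)=e^{2\pi i(1-2\delta)t}\chi(t)$. On its spectrum $2\pi\xi(1-\xi)\ge\delta$, so $\Omega=1/\delta$ works.

For general $\xi_j$, let $\ell$ be the least integer with $\ell\ge\pi2^{4\xi_j}L$ and $2^{-\ell}\le\theta$. Put
$$n_0=\lfloor4\ell\xi_j\rfloor-\ell,\qquad\xi_0=\xi_j-\frac{n_0}{4\ell}\in\big[\tfrac14,\tfrac12\big),\qquad y(t)=e^{\pi it/(2\ell)}-1 .$$
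Then $e^{2\pi i\xi_jt}=e^{2\pi i\xi_0t}(1+y)^{n_0}$. Truncate the binomial expansion to
$$P(t)=e^{2\pi i\xi_0t}\sum_{k=0}^{\ell}\binom{n_0}{k}y(t)^k .$$
On $\Theta$ we have $|y|\le2^{-4\xi_j-1}$, so the truncation error is at most $2^{n_0}|y|^\ell\le\theta$. The frequencies of $P$ lie in $[\frac14,\frac34]$, and the moduli of its coefficients sum to at most $3^{n_0}$. Take $\beta=P\chi$. On its spectrum $2\pi\xi(1-\xi)>\frac12$, so $\Omega=2\cdot3^{n_0}\le e^{CL}$ works.

*Step 2: coupling to frequencies beyond the cutoff.* Put $w(x)=e^{2\pi i\xi_jx}\chi(x)$. Its spectrum lies in $[1,\infty)$, so $\int wa_t=0$ for every $t$. With $\omega^2=\theta/\Omega$, define
$$z=\omega v-ic_jw/\omega,\qquad Q_j=\operatorname{Re}z\otimes\operatorname{Re}z+\operatorname{Im}z\otimes\operatorname{Im}z\succeq0 .$$
Then
$$\|Q_j\|\le\|z\|^2\le2\Big(\theta+\frac{c_j^2}{\theta}\Big)\frac\Omega\delta,\qquad Q_ja_t=\operatorname{Re}\big[(\omega^2v-ic_jw)\,\overline{\beta(t)}\big].$$
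For $t\in\Theta$ we have $\delta|x|\le\theta+\theta|x-t|$. Therefore
$$\big|Q_ja_t(x)-c_j\sin(2\pi\xi_j(x-t))\big|\le C'\big(\theta+\min(1,\theta|x-t|)\big),$$
where $C'$ depends only on $c_j$.

*Step 3: conclusion.* Take $Q=K+\sum_jQ_j$. By dominated convergence, $N(t)\to\|f\psi\|^2$ as $\theta\to0$, uniformly in $L$ and $t\in\Theta$. Also $D(t)\ge\langle Ka,a\rangle=\langle f,a\rangle>0$, because $\hat a(\xi_j)=0$. Fix $\theta$ so small that $\mathcal IN/D^2\le R(f)+\epsilon/2$. The dynamic range is at most a constant times $L\max_j\Omega$. This is $O(L^2)$ if every $\xi_j=1$, and $e^{O(L)}$ in general. ∎

**Choice of $f$.** For a finite signed measure $\mu$ on $(0,\infty)$, put $f_\mu(x)=\int\sin(2\pi\xi x)\,d\mu(\xi)$. Let $\tilde\mu$ be the odd extension of $\mu$, and put $E(u)=\tilde\mu([u-\frac12,u+\frac12])$. The transform of $f_\mu\psi$ is $E/(2i)$, and $\langle f_\mu,a\rangle=2\pi\int\xi(1-\xi)_+d\mu$. Hence
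$$R(f_\mu)=\frac{\int_0^\infty E(u)^2\,du}{6\big(\int\xi(1-\xi)_+\,d\mu\big)^2}.\tag{8}$$

First let $\mu$ be Lebesgue measure on $(0,\frac12]$. Then $E(u)=(\min(u,1-u))_+$ for $u>0$. The numerator of (8) is $1/12$ and the denominator is $6/144$, so $R=2$.

Next let $\mu_k$ be Lebesgue measure on $(0,k]$, minus unit masses at $1,\dots,k-1$, minus a mass $\frac12$ at $k$. For $u>0$, its function $E$ equals $2u$ on $(0,\frac12)$ and $k-u$ on $(k-\frac12,k+\frac12)$, and vanishes almost everywhere else. For the average $\mu=\frac1J\sum_{k=1}^J\mu_k$, equation (8) gives
$$R=\frac{\frac16+\frac1{12J}}{6/36}=1+\frac1{2J}.$$
When $J=1$, the only mass in $[1,\infty)$ is the atom at $1$.

To put these functions in the form of Lemma 2, delete the Lebesgue mass in $(0,\delta')\cup(1-\delta',1)$. The remaining mass in $(0,1)$ produces $Ka$, where $\hat K=1/(4\pi|\xi|(1-|\xi|))$ on the corresponding frequencies and $\hat K=0$ elsewhere. Replace any Lebesgue mass in $[1,J]$ by Riemann sums. As $\delta'$ and the mesh tend to zero, these approximations converge boundedly and pointwise to $f_\mu$. Their values of $R$ converge because $\phi,a\in L^1$.

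Lemma 2 now gives the three bounds, using the first measure, the case $J=1$, and a large $J$, respectively. ∎

## Appendix E. Proof of Theorem 2

**Radial reduction.** For $b>0$, define the semicircle probability density
$$p_b(s)=\frac{\sqrt{(4b^2-(s-1-b^2)^2)_+}}{2\pi b^2}.$$
Under the substitution $s=1+b^2+2b\cos\theta$, it becomes $\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$.

Let $\eta$ be real, bounded and compactly supported, and set $\hat\zeta(u)=-2\pi i\,\pi^{-1/2}\,u\,\eta(|u|^2)$. In the notation of Appendix B,
$$c=\tfrac12\int_0^\infty s\,\eta(s)^2ds,\qquad\hat h(\xi)=-2\pi i\,\xi H(|\xi|),\qquad H(b)=\int\eta\,p_b .\tag{9}$$
Both formulas follow in polar coordinates. For the second, put $b=|\xi|$. A circle $|u|^2=s$ that crosses the boundary of $A+\xi$ meets $A+\xi$ in an arc of half-angle $\theta_1$, where
$$2b\sqrt s\,\sin\theta_1=2\pi b^2p_b(s).\tag{10}$$
Circles contained in $A+\xi$ contribute zero by symmetry.

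The choice $\eta=2\cdot\mathbf 1_{[0,1]}$ gives $h=a$. Hence $\hat\phi(\xi)=2P(|\xi|)$, where $P(b)=\int_0^1p_b$.

**Lower bound.** Choose $\eta(s)=1$ for $s\le1$ and $\eta(s)=(22/s-7)_+/15$ for $s\ge1$. Then
$$c=\frac{484\ln(22/7)-330}{450}=0.49832\ldots,\qquad\frac1c>2.006 .$$
Since $\eta$ is Lipschitz, the angular form of $p_b$ shows that $H$ is Lipschitz and positive on $[0,2]$. Define $\rho(\xi)=\hat\phi(\xi)/H(|\xi|)$ for $|\xi|\le2$, and $\rho=0$ beyond. It is Lipschitz and nonnegative, and $\hat a=\rho\hat h$. Lemma 1 gives the lower bound once we show that $\rho\le1$, that is,
$$W(b)=\int_1^\infty\eta\,p_b-\int_0^1p_b\ \ge0\qquad\text{for }0<b<2 .$$

*Case $b\le1$.* Write $b=2\sin\gamma$ with $0<\gamma\le\pi/6$. The region $s>1$ is $\theta<\theta_0=\frac\pi2+\gamma$. Put $U=\int_1^\infty p_b(s)\,ds/s$. An antiderivative of $2b^2\sin^2\theta/s$ with respect to $\theta$ is
$$b^2\theta-b\sin\theta+(1-b^2)\arg(1+be^{i\theta}),$$
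and $1+be^{i\theta_0}=e^{2i\gamma}$. It follows that
$$\pi P=\frac\pi2-\gamma-\frac{\sin2\gamma}2,\qquad\pi U=\frac\pi2-\gamma+\frac{2\gamma-\sin2\gamma}{4\sin^2\gamma}.$$
The last fraction equals $-\frac12(\gamma\cot\gamma)'=\frac\gamma3+\frac{2\gamma^3}{45}+\cdots$, a series with positive coefficients. Using $\eta\ge(22/s-7)/15$ on $s>1$ and $\sin2\gamma\ge2\gamma-\frac43\gamma^3$, we obtain
$$15\pi W\ge\pi(22U-7-8P)\ge\tfrac43\gamma-\tfrac{196}{45}\gamma^3>0 .$$
The final inequality holds because $\gamma^2\le\pi^2/36<15/49$.

*Case $1\le b<2$.* Put $v=b^2$ and $y=s-1$. Then
$$\Big(\frac{p_b(s)}{p_b(1)}\Big)^2=\Big(1+\frac{2vy-y^2}{v(4-v)}\Big)_+ .$$
The derivative of the inner fraction with respect to $v$ is
$$\frac{2y\,[v^2+y(2-v)]}{v^2(4-v)^2}.$$
For $v\ge1$ the bracket is nonnegative at $y=-1$ and at $y=3$, hence between them. So $p_b(s)/p_b(1)$ is nondecreasing in $b$ for $1\le s\le4$ and nonincreasing for $0\le s\le1$. Thus $W(b)/p_b(1)\ge W(1)/p_1(1)>0$.

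**Upper bound.** Take $b=3/5$, and let $K$ have symbol proportional to $\mathbf 1\{b\le|\xi|\le b+\delta\}/\hat\phi(\xi)$. By symmetry, $D$ and $N$ are scalar matrices independent of $t$. After normalization, $Ka$ converges boundedly and pointwise as $\delta\to0$ to a function $f$. Its transform is $-2\pi i\xi$ times the uniform probability measure on $|\xi|=b$.

By (10), $f\psi$ has the form of $\zeta$ above, with $\eta(s)=b^2p_b(s)/s$. Also $\langle f^1,a^1\rangle=\mathcal Ib^2P(b)$. By (9), the ratio $\mathcal IN_{11}/D_{11}^2$ therefore tends to
$$\frac{\int p_b(s)^2\,ds/s}{2P(b)^2}=\frac{2b(1+b^2)-(1-b^2)^2\ln\frac{1+b}{1-b}}{4b^4\Big(\arccos\frac b2-\frac b2\sqrt{1-\frac{b^2}4}\Big)^2}=2.137\ldots$$
Fix a sufficiently small $\delta$ and pass to matrices as in Appendix D. The dynamic range of $K$ does not depend on $L$. ∎

## References

Berry, M. V. 1994, "Faster than Fourier", in Quantum Coherence and Reality (World Scientific), 55

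Briol, F.-X., Barp, A., Duncan, A. B., & Girolami, M. 2019, arXiv:1906.05944

Espinosa, S., Mendez, R. A., Silva, J. F., & Orchard, M. 2025, arXiv:2512.04326

Espinosa, S., Silva, J. F., Mendez, R. A., Lobos, R., & Orchard, M. 2018, A&A, 616, A95

Feng, O. Y., Kao, Y.-C., Xu, M., & Samworth, R. J. 2024, arXiv:2403.16688

Ferreira, P. J. S. G., & Kempf, A. 2006, IEEE Trans. Signal Process., 54, 3732

Jennrich, R. I. 1969, Ann. Math. Statist., 40, 633

Lehmann, E. L., & Romano, J. P. 2005, Testing Statistical Hypotheses, 3rd ed. (Springer)

Lieb, E. H., & Yau, H.-T. 1988, Commun. Math. Phys., 118, 177

Lindegren, L. 1978, in IAU Colloq. 48, Modern Astrometry, 197

Lindegren, L. 2010, ISSI Scientific Reports Series, 9, 279

Lobos, R. A., Silva, J. F., Mendez, R. A., & Orchard, M. 2015, PASP, 127, 1166

Mendez, R. A., Silva, J. F., & Lobos, R. 2013, PASP, 125, 580

Mortensen, K. I., Churchman, L. S., Spudich, J. A., & Flyvbjerg, H. 2010, Nature Methods, 7, 377

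Ohsawa, R. 2026, arXiv:2612.33812

Vakili, M., & Hogg, D. W. 2016, arXiv:1610.05873

Walkup, J. F., & Goodman, J. W. 1973, J. Opt. Soc. Am., 63, 399
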